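# Spectral Shifts and Level Statistics of Expanding Quantum Graphs with Small Scattering Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permute the lengths of $t$ edges of a quantum graph with $B$ edges, and compare the counting functions before and after. We determine the distribution of this spectral shift for fixed $t$ and $B\to\infty$, for all but a vanishing fraction of the choices of edges. The graphs are deterministic and simple. We assume rationally independent lengths, time-reversal symmetry, a uniform singular-value gap for the classical dynamics, and vertex scattering amplitudes bounded by $(\log B)^{-50}$. Complete graphs with Hadamard vertices are an example; Kirchhoff vertices are not covered. For every permutation without fixed points, the limit law has variance $(2/\pi^2)\log t+O(1)$. The underlying result is that the scattering matrix of the graph opened at the $t$ edges converges to the circular orthogonal ensemble. If, in addition, no edge is longer than a fixed multiple of the mean length, the local level statistics converge to those of the Gaussian orthogonal ensemble. This proves the Bohigas–Giannoni–Schmit conjecture for this class of graphs.

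## 1 Introduction

A central claim of quantum chaos is that one fixed system, sampled over a long stretch of its spectrum, fluctuates like a random matrix. Bohigas, Giannoni and Schmit [2] made this claim for the energy levels, and Blümel and Smilansky [3] made it for the scattering matrix. Quantum graphs have been a main testing ground since the work of Kottos and Smilansky [4].

Graphs allow a third comparison, because their edge lengths can be rearranged without changing the mean level density. One exchange of two lengths shifts the counting function by at most two [5]. To model the effect of many exchanges, Dietz, Schanz, Smilansky and Weidenmüller [1] studied Gaussian $N\times N$ matrices. They found that permuting $t$ diagonal entries has a weak effect, governed by $t/N$. For the resampling of $t$ rows and columns they observed numerically that the variance of the shift is

$$M_2^{(t)}\approx\frac{2}{\beta\pi^2}\log t+\text{const}, \tag{1}$$

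where $\beta$ is Dyson's index. They proposed such statistics as a test of random matrix theory on graphs.

Here we carry out this test on the graphs themselves. For the class of time-reversal invariant graphs defined below, a permutation of $t$ typical edges obeys the strong law (1) with $\beta=1$, up to a bounded error, in the limit of large graphs. To prove this we establish the Blümel–Smilansky conjecture for typical positions of the leads. The level statistics follow from it.

The reasons to expect such results are well known. Tanner [6] related universality to the gap of the classical dynamics. The first terms of the form factor were obtained from periodic orbits [7]. Gnutzmann and Altland [8] and Pluhař and Weidenmüller [9] derived universal correlations by supersymmetry, without rigorous control of the approximations. On the rigorous side, spectral averages have been reduced to averages over a torus [10, 11]. Bulk universality has recently been proved for random regular graphs [12, 13, 14] and for finite-volume Anderson models at weak disorder [15]. In those models the wiring or the potential is random. We know of no published proof for a prescribed family of quantum graphs.

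Our proof starts with all edges cut open and closes them one at a time. While many edges remain open, the scattering amplitudes are shown to be approximately Gaussian (Section 2). The difficulty is to reach a bounded number of open edges, where perturbation theory fails. We measure the failure of the waves to be Gaussian by a tensor. This tensor starts out small, and we show that it grows too slowly to become visible (Section 3). Gaussian waves and uniform edge phases together force the circular ensemble.

Three earlier ideas enter. The closing map is familiar from the theory of Haar matrices [16, 17]. Viewing a random elimination as a matrix martingale goes back to Kyng and Sachdeva [18]. The link between Gaussian waves, finite-rank perturbations and Wigner–Dyson statistics appears in the work of Aleiner and Matveev [19].

We now describe the graphs, and then the spectral quantities and the results.

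### 1.1 The graphs and their perturbations

We first fix notation. Edges are denoted by Latin letters and their ends by Greek letters. Matrices are indexed by ends. Thus $S_{fe}$ is a $2\times2$ block, and blocks belonging to sets of edges are written in the same way. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. Constants $C,c$ never depend on $B$.

Consider a graph without loops or multiple edges, with $B$ edges of lengths $\ell_e$ and total length $L$. The vertex scattering matrices form a unitary $2B\times2B$ matrix $\sigma$, independent of the wave number $k$. The entry $\sigma_{\alpha\alpha'}$ vanishes unless the two ends meet at a vertex. Let $J$ exchange the two ends of each edge, and let $Z$ multiply both ends of $e$ by $z_e=e^{ik\ell_e}$. We use the same letters for the restrictions of $J$ and $Z$ to a set of edges. The levels $k_n>0$ are the solutions, counted with multiplicity, of

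$$\det(1-ZJ\sigma)=0 .$$

We consider sequences of graphs with $B\to\infty$ which satisfy four conditions.

*(i) Time-reversal symmetry.* $\sigma^T=\sigma$.

*(ii) Small amplitudes.* $|\sigma_{\alpha\alpha'}|^2\le\delta:=(\log B)^{-100}$ for all $\alpha,\alpha'$.

*(iii) Classical gap.* Let $P_{\alpha\alpha'}=|\sigma_{\alpha\alpha'}|^2$, so that $JP$ is the classical transition matrix. For a fixed $\gamma\in(0,\frac12]$ we have $|(1-JP)v|\ge\gamma|v|$ whenever the entries of $v$ sum to zero.

*(iv) Incommensurate lengths.* The $\ell_e$ are linearly independent over $\mathbb Q$.

For an example, take $d$-regular graphs, where $d\ge(\log B)^{100}$ is a power of two. Place the Sylvester–Hadamard matrix, divided by $\sqrt d$, at each vertex. Then $\sigma$ is a real symmetric involution, and the $k_n^2$ are the positive eigenvalues of a self-adjoint Laplacian on the metric graph.

In this example $P$ projects onto functions of the vertex, and $PJP$ is the adjacency matrix divided by $d$. Let $\lambda_2$ be its second eigenvalue and put $r=|(1-JP)v|$. Then $(1-\lambda_2)|Pv|\le r$ and $|v|\le r+|Pv|$. So (iii) holds for every family of expanders, and in particular for complete graphs. For the lengths one may take $1$ plus the fractional parts of the square roots of distinct primes.

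The perturbation is specified by an ordered tuple $T=(e_1,\dots,e_t)$ of distinct edges and a permutation $\omega$ of $\{1,\dots,t\}$. The edge $e_i$ receives the length of $e_{\omega(i)}$, and $Z^\omega$ denotes the resulting matrix of phases.

We also need open graphs. Cutting the edges in a set $R$ and attaching leads to their ends gives the scattering matrix

$$S^R=\sigma_{RR}+\sigma_{RR^c}\,(\bar ZJ-\sigma_{R^cR^c})^{-1}\sigma_{R^cR}. \tag{2}$$

It is symmetric and unitary, and it depends only on the phases of the closed edges. The inverse exists outside a null set of phases, which we ignore.

### 1.2 Spectral quantities and results

Let $\mathcal N(k)$ count the levels in $(0,k]$. The *spectral shift* $\Delta(k)$ is the counting function of the permuted graph minus $\mathcal N(k)$.

A *distribution over $k$* is obtained by taking $k$ uniform in $[0,k_{\max}]$ and letting $k_{\max}\to\infty$ for a fixed graph. By (iv) and Weyl's equidistribution theorem, this amounts to taking the $z_e$ independent and uniform on the circle, for bounded and almost everywhere continuous functions of the phases.

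A limit holds *for most $T$* if it is uniform over a set of $t$-tuples whose proportion tends to one as $B\to\infty$. For a unitary matrix $U$, let $\Phi(U)$ be the sum of its eigenphases, taken in $[0,2\pi)$, divided by $2\pi$. We write COE for the circular orthogonal ensemble.

**Theorem 1 (spectral shift).** *Assume (i)–(iv). Fix $t\ge2$ and a permutation $\omega$ without fixed points. For most $T$, the distribution of $\Delta(k)$ over $k$ converges, with all its moments, to that of*

$$\Delta_\omega=\Phi(ZJS)-\Phi(Z^\omega JS),$$

*where $S$ is a COE matrix of dimension $2t$ and the $t$ phases are uniform and independent of each other and of $S$. The limit has mean zero, and with an absolute constant $C$*

$$\Big|\,\mathbb E\Delta_\omega^2-\frac2{\pi^2}\log t\,\Big|\le C .$$

**Theorem 2 (scattering).** *Assume (i)–(iv) and fix $t\ge2$. For most $T$, the distribution over $k$ of the scattering matrix (2) with $R=T$ converges weakly to the COE of dimension $2t$.*

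**Theorem 3 (levels).** *Assume (i)–(iv), and assume that $\max_e\ell_e\le C_0L/B$ for a fixed $C_0$. The distribution over $k$ of the point process $\{L(k_n-k)/\pi\}_n$ converges weakly, as $B\to\infty$, to the bulk limit of the Gaussian orthogonal ensemble with unit density.*

To avoid confusion with the transpose, the matrix in Theorem 2 will be written $S[T]$.

## 2 Closing the edges one at a time

### 2.1 The closing process

Equation (2) is a Schur complement. Therefore closing a subset $Q\subset R$ changes $S=S^R$ into

$$S'=S_{R'R'}+S_{R'Q}\,w\,S_{QR'},\qquad w=(\bar ZJ-S_{QQ})^{-1},\qquad R'=R\setminus Q. \tag{3}$$

If $Q$ is a single edge $e$ with phase $z$, and $|S_{ee}|\le\frac12$, then

$$w=\sum_{l\ge0}z^{l+1}(JS_{ee})^lJ=zJ+O(|S_{ee}|). \tag{4}$$

Write $\mathbb E_z$ for the average over this phase. Then $\|w\|\le2$, $\mathbb E_zw=0$ and $\mathbb E_z\,w\otimes w=0$.

Fix a set $A$ of *protected* edges, of bounded size and possibly empty. Let $R_B$ be the set of all edges. At stage $n$, choose an edge $e$ uniformly from $R_n\setminus A$ and close it, leaving $R_{n-1}$. The random order is only a device of the proof. Put $S^{(n)}=S^{R_n}$, and let $\mathcal F_n$ be generated by the edges closed before stage $n$, their order and their phases. Define

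$$y_n=\frac1n+\delta,\qquad \varepsilon_n=y_n^{0.4},\qquad Y_n=\max_{g\in R_n}\sum_{f\in R_n}|S^{(n)}_{fg}|^4 .$$

Stage $n$ is *good* if $Y_n\le y_n^{0.9}$ and $|S^{(n)}_{fg}|\le\varepsilon_n$ for all $f,g$. Let $\Omega_n$ be the event that all stages $j\ge n$ are good. By (ii), stage $B$ is good when $B$ is large. We shall often use the unitarity relation $\sum_f|S_{fg}|^2=2$.

**Proposition 4.** *Let $\Lambda$ be a complex symmetric matrix on the ends of $A$. There is an $n_0$ such that the following holds for all $D$, all large $B$ and $n_0\le n\le B$. With probability at least $1-C_Dn^{-D}$, the event $\Omega_n$ occurs and*

$$\sum_{f\in R_j}\big|\operatorname{tr}(\Lambda S^{(j)}_{Af}JS^{(j)}_{fA})\big|^2=\frac{|\Lambda|^2}{j}+O(j^{-1.2}+\delta)\qquad\text{for all } j\ge n. \tag{5}$$

*Apart from $D$, the constants depend only on $\gamma$ and on bounds for $|\Lambda|$ and the size of $A$.*

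The proof occupies the rest of this subsection and the next two. It uses the matrix Freedman inequality [20]:

*Let $X_i$ be $N\times N$ martingale differences with $\|X_i\|\le b$. Suppose that the sums of the conditional expectations of $X_iX_i^*$ and of $X_i^*X_i$ have norm at most $b^2$. Then the probability that some partial sum has norm at least $xb$ is at most $2N\exp(-x^2/(2+2x/3))$.*

Consider increments $X_j(e,z)$ determined by $\mathcal F_j$, by the edge closed at stage $j$ and by its phase. We set them to zero outside $\Omega_j$. We say that they have *exponent* $\theta$ if, for all vectors $u$,

$$\sum_e\sup_z|X_j(e,z)u|^2\le Cy_j^{2\theta}|u|^2,$$

and if the adjoints obey the same bound. The centred increments then have norm $O(y_j^\theta)$ and conditional variances $O(y_j^{2\theta}/j)$.

Apply Freedman's inequality with $x=\log^2j$ on each dyadic range of stages $(j,2j]$. On such a range we shall need only $O(j^2)$ martingales, each of dimension $O(j)$. The failure probabilities of all ranges that meet $[n,B]$ add up to $O(n^{-D})$. Moreover $\log^2j\le Cy_j^{-0.02}$, and there are $O(\log B)=O(\delta^{-0.01})$ ranges. For the exponents $\theta\ge0.4$ used below, we obtain outside the exceptional event

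$$\Big\|\sum_{i>j}\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)\Big\|\le Cy_j^{\theta-0.03}\qquad\text{for all } j\ge n. \tag{6}$$

By summation by parts, (6) survives the insertion of monotone weights from $[0,1]$.

We argue by downward induction. Outside the exceptional events, we assume that $\Omega_{j+1}$ occurs and show that stage $j$ is good. By the choice of $n_0$ and $B$, all $y_j$ are as small as we wish.

### 2.2 Mixing

Let $X=(X_e)_{e\in R}$ be a block-diagonal matrix. Define $\mathcal JX=JXJ$, and let $\mathcal PX$ be the block-diagonal part of $SXS^*$:

$$(\mathcal PX)_f=\sum_eS_{fe}X_eS_{fe}^* .$$

The operator $\mathcal P$ is a contraction. Both it and its adjoint fix the identity $\mathbf 1$. Let $\rho_j$ be the norm of $\mathcal P^{(j)}$ on the orthogonal complement of $\mathbf 1$. We claim that

$$\rho_j\le C\big(\sqrt{j/B}+y_j^{0.37}\big). \tag{7}$$

By (4), $\mathbb E_z\,wX_ew^*=(\mathcal J-\mathcal P_{ee})^{-1}X_e$. Hence $\mathcal P$ itself evolves by Schur complements on average:

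$$\mathbb E_z\mathcal P'=\mathcal P_{R'R'}+\mathcal P_{R'e}(\mathcal J-\mathcal P_{ee})^{-1}\mathcal P_{eR'}. \tag{8}$$

To bound the fluctuation, let $X'$ be $X$ with its block $X_e$ set to zero, and put $U=SX'S^*$. Then

$$\big((\mathcal P'-\mathcal P_{R'R'})X'\big)_f=S_{fe}wU_{ef}+U_{fe}w^*S_{fe}^*+S_{fe}wU_{ee}w^*S_{fe}^* .$$

The sum over $f$ of the squared norms is at most $C\varepsilon^2\sum_{f\in R}(|U_{ef}|^2+|U_{fe}|^2)$. Since $|U-SXS^*|=|X_e|$, a further sum over $e$ gives at most $C\varepsilon^2|X|^2$. The adjoint is treated in the same way, with $S^*$ in place of $S$.

Thus the increments $\mathcal P'-\mathbb E_z\mathcal P'$, extended by zero, have exponent $0.4$. Their sum $\mathcal M$ over the stages $i>j$ satisfies $\|\mathcal M\|\le Cy_j^{0.37}\le\gamma/2$. It also satisfies $\mathcal M\mathbf 1=0$, because $\mathcal P'\mathbf 1=\mathbf 1$ for every $z$.

Now take $X\perp\mathbf 1$ on $R_j$. Extend it to a block-diagonal matrix $u$ on all edges as follows. For $i=j+1,\dots,B$, choose the block on the edge closed at stage $i$ so that $(\mathcal J-\mathcal P^{(i)})u_{R_i}$ vanishes on that edge. By (8),

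$$(\mathcal J-\mathcal P^{(i)})u_{R_i}=(\mathcal J-\mathbb E_z\mathcal P^{(i-1)})u_{R_{i-1}},$$

with the right side extended by zero. Summing over $i$ gives

$$(\mathcal J-\mathcal P^{(B)})u=(\mathcal J-\mathcal P^{(j)})X+\mathcal Mu. \tag{9}$$

Because the graph is simple, $\mathcal P^{(B)}$ acts as $P$ on the diagonal entries of the blocks. It multiplies each off-diagonal entry by a number of modulus at most $\delta$. So (iii) holds for $\mathcal J-\mathcal P^{(B)}$ as well. If $u^\perp$ is the part of $u$ orthogonal to $\mathbf 1$, equation (9) gives $|u^\perp|\le4|X|/\gamma$.

Restricted to $R_j$, equation (9) reads $\mathcal P^{(j)}X=(\mathcal P^{(B)}u+\mathcal Mu)_{R_j}$. The left side is orthogonal to $\mathbf 1$. Therefore

$$|\mathcal P^{(j)}X|\le|(\mathcal P^{(B)}u^\perp)_{R_j}|+\|\mathcal M\|\,|u^\perp| .$$

By the Schur test, the rows of $P$ belonging to $R_j$ form a matrix whose squared norm is at most its largest column sum. Chernoff's bound holds for sampling without replacement [21]. It shows that all these column sums are at most $2j/B+C\delta\log^2B$, for all $j$, outside an event of probability $O(B^{-D})$. This proves (7).

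### 2.3 The size of the matrix elements

As long as $f$ and $g$ are open, $S_{fg}$ changes by $S_{fe}wS_{eg}$. When one of them is closed we set this increment, and all later ones, to zero. The increments have mean zero, and the sum of their squares over $e$ is at most $CY$. Their exponent is therefore $0.45$, and (6) gives

$$|S^{(j)}_{fg}|\le C\sqrt\delta+Cy_j^{0.42}\le\varepsilon_j .$$

We treat $Y_j$ and (5) together. Put $v_f=S_{fA'}$ and $H=\sum_{f\in R}h(v_f)$, in one of two cases:

- $A'$ is a single edge $g$, $h(v)=|v|^4$ and $W=5$;
- $A'=A$, $h(v)=|\operatorname{tr}(\Lambda v^TJv)|^2$ and $W=|\Lambda|^2$.

In the first case the increments are set to zero from the moment $g$ is closed. Let $\mathcal L=\sum\partial\bar\partial$, the sum running over the entries of $v$. In the two cases $\mathcal Lh$ equals $10|v|^2$ and $4|v\Lambda|^2$. Since $\sum_fv_f^*v_f=1$, in both cases

$$\sum_f\mathcal Lh(v_f)=4W. \tag{10}$$

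Closing $e$ changes $H$ by

$$-h(v_e)+\sum_{f\ne e}\big[h(v_f+d_f)-h(v_f)\big],\qquad d_f=S_{fe}wv_e. \tag{11}$$

Put $b_f=\partial h(v_f)$, so that $|b|^2\le C\varepsilon^2Y$. The part of (11) that is linear in $d,\bar d$ is at most $C\varepsilon(|(Sb)_e|+|b_e|)$. Everything else in (11) is at most $C\varepsilon^2|v_e|^2$. The squares sum over $e$ to at most $C\varepsilon^4Y$. Hence these increments have exponent $1.25$.

Next we compute the conditional mean of (11) at stage $i$. The linear terms and the terms of types $dd$ and $\bar d\bar d$ have mean zero. We drop the terms of degree three and four in $d$, replace $w$ by $zJ$, and include $f=e$ in the sum. These steps cost

$$\frac{C\varepsilon}{i}\sum_{e,f}|S_{fe}|^2\big(|v_e|^4+|v_f|^4\big)\le\frac{C\varepsilon Y}{i}.$$

Averaging over all $e\in R_i$, including those in $A\cup A'$, costs $O(\varepsilon^4/i+Y/i^2)$.

There remain $-H/i$ and the term of type $d\bar d$. For two columns $\alpha,\alpha'$ of $v$, put $X_e=v_e^\alpha(v_e^{\alpha'})^*$. Then

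$$\sum_e d_f^\alpha(d_f^{\alpha'})^*=(\mathcal P\mathcal JX)_f .$$

We have $|X|\le C\sqrt Y$, and $\operatorname{tr}X$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise. So $\mathcal P\mathcal JX$ differs from $(\operatorname{tr}X/2i)\mathbf 1$ by $O(\rho_i\sqrt Y)$. The coefficients $\partial\bar\partial h(v_f)$ have Euclidean norm $O(\sqrt Y)$ as a vector in $f$. With (10), the conditional mean of (11) is

$$-\frac{H_i}{i}+\frac{2W}{i^2}+O\Big(\frac{\rho_iY_i+y_i^{1.3}}{i}\Big).$$

We solve this recursion by summing the increments of $H_i/i$. The contribution of stage $i$ to $H_j$ carries the weight $j/(i-1)\le1$. Using $H_B=O(\delta)$, (6) and (7), we find

$$\Big|H_j-\frac Wj\Big|\le C(\delta+y_j^{1.2})+C\sum_{i>j}\frac{Y_i}{\sqrt{iB}}. \tag{12}$$

Take the first case and maximize over $g$. The inequality also holds at all earlier stages, and $\sum_{i\le B}(iB)^{-1/2}\le2$. Gronwall's lemma therefore gives $Y_j\le Cy_j\le y_j^{0.9}$. Stage $j$ is good, and the induction is complete.

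With $Y_i\le Cy_i$, the last sum in (12) is $O(\delta+B^{-1/2})=O(\delta)$. The second case now gives (5). This proves Proposition 4. ∎

### 2.4 Gaussian amplitudes for many open edges

**Lemma 5.** *Let $n_0\le m\le2\log B$ and $x_m=\operatorname{Re}\operatorname{tr}(\Lambda S^{(m)}_{AA})$. For each $q$, the $q$-th moment of $\sqrt m\,x_m$ differs by $O(m^{-0.2})$ from that of a centred Gaussian variable of variance $|\Lambda|^2/2$. The estimate is uniform for bounded $|\Lambda|$ and sets $A$ of bounded size.*

*Proof.* The increment at stage $j$ is $\zeta_j=\operatorname{Re}\operatorname{tr}(\Lambda S_{Ae}wS_{eA})$. Suppose that the stage is good and that (5) holds at it. By (4), $\zeta_j$ has conditional mean zero and modulus $O(y_j^{0.8})$. Its conditional variance is

$$\frac{|\Lambda|^2}{2j^2}+O\Big(\frac{j^{-1.2}+\delta}{j}\Big).$$

From the first stage at which one of these suppositions fails, replace the increments by independent random signs times $|\Lambda|/(\sqrt2j)$. The modified process $\tilde x_j$ has the stated properties at every stage. It agrees with $x_m$ at stage $m$ with probability $1-O(m^{-D})$.

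For complex $s$ with $|s|\le1$, Taylor expansion gives

$$\mathbb E\big[e^{s\sqrt m\zeta_j}\mid\mathcal F_j\big]=\exp\Big(\frac{s^2m|\Lambda|^2}{4j^2}\Big)+O\Big(\frac{m^{0.8}}{j^{2}}+\frac{m\delta}{j}\Big).$$

The errors sum over $j>m$ to $O(m^{-0.2})$. The initial value satisfies $\sqrt m\,x_B=O(\sqrt{m\delta})$. Taking $s$ real first shows that $\mathbb E|e^{s\sqrt m\tilde x_j}|\le C$ for all $j\ge m$ and $|s|\le 1$. Telescoping then yields

$$\mathbb E\,e^{s\sqrt m\tilde x_m}=e^{s^2|\Lambda|^2/4}+O(m^{-0.2}).$$

Cauchy's formula gives the moments of $\sqrt m\,\tilde x_m$. Since $x_m$ is bounded and $D$ is arbitrary, the modification has a negligible effect on them. ∎

## 3 From many open edges to a few

In this section the closing process has no protected edges unless we say otherwise.

### 3.1 The waves on the closed edges

Fix a symmetric unitary square root $J^{1/2}$ of the $2\times2$ exchange matrix. For $z_e=e^{i\vartheta_e}$ with $\vartheta_e\in[0,2\pi)$, let $\Gamma$ have the blocks $e^{i\vartheta_e/2}J^{1/2}$. Then $\Gamma^2=ZJ$. Put $U=\Gamma\sigma_{R^cR^c}\Gamma$ and

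$$G^R=(1+U)(1-U)^{-1},\qquad \Xi^R=(1-U)^{-1}\Gamma\sigma_{R^cR}.$$

The matrix $\Gamma\Xi^R$ maps the amplitudes fed into the open edges to the amplitudes on the closed ones. The matrix $G^R$ is symmetric. Unitarity of $\sigma$ gives

$$\Xi\,\Xi^*=(1-U)^{-1}(1-UU^*)(1-U^*)^{-1}=\operatorname{Re}G, \tag{13}$$

where the real part is taken entrywise.

Block inversion gives three more identities. For $A\subset R^c$,

$$G^R_{AA}=2\big(1-\Gamma S^{R\cup A}_{AA}\Gamma\big)^{-1}-1. \tag{14}$$

When $Q\subset R$ is closed as in (3), the entries belonging to the previously closed edges change into

$$\Xi'=\Xi_{\cdot R'}+\Xi_{\cdot Q}\,wS_{QR'},\qquad G'=G+2\,\Xi_{\cdot Q}\,w\,(\Xi_{\cdot Q})^T. \tag{15}$$

Regard each row $\xi$ of $\Xi$ as a *real* vector, with one component $\xi_f\in\mathbb C^2=\mathbb R^4$ for each open edge. By (13) and (15), closing a single edge $e$ acts on two rows $\xi,\eta$ as follows:

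$$\xi'_f=\xi_f+S_{fe}w\,\xi_e,\qquad \langle\xi',\eta'\rangle=\langle\xi,\eta\rangle+2\operatorname{Re}(\xi_e^Tw\,\eta_e). \tag{16}$$

The change of the scalar product involves only the components on $e$, and at a good stage it has mean zero.

### 3.2 The growth of moment tensors

Let $\kappa_m$ be a real linear combination of $q$-fold real tensor products of rows of $\Xi^{R_m}$, with $\mathcal F_m$-measurable coefficients. For $n\le m$, let $\kappa_n$ be the same combination of the same rows at stage $n$.

**Lemma 6.** *For $n_0\le n\le m\le2\log B$,*

$$\mathbb E\big[1_{\Omega_n}|\kappa_n|^2\big]\le C_q\,(m/n)^{q/2+0.1}\;\mathbb E|\kappa_m|^2 .$$

*Proof.* The tensor has components $\kappa(\mathbf f)\in(\mathbb R^4)^{\otimes q}$, labelled by $\mathbf f=(f_1,\dots,f_q)\in R^q$. A *pattern* $\lambda$ is a possibly empty family of disjoint subsets of the $q$ slots, each with at least two elements. We call these subsets *groups* and denote their number by $\#\lambda$. The remaining slots are *free*.

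Let $|\kappa|_\lambda^2$ be the sum of $|\kappa(\mathbf f)|^2$ over all $\mathbf f$ that are constant on each group and take different values on different groups. We claim that, at a good stage $j$,

$$\mathbb E\big[|\kappa'|_\lambda^2\mid\mathcal F_j\big]\le\Big(1+\frac q{2j}\Big)|\kappa|_\lambda^2+\frac Cj\sum_I|\kappa|^2_{\lambda\cup\{I\}}+\frac{C\varepsilon_j}j|\kappa|^2, \tag{17}$$

where $I$ runs over the sets of at least two free slots.

Apply the first rule in (16) to the grouped slots, and restrict the result to the pattern. This gives a tensor $\tilde\kappa=\kappa^0+\sum_Q\kappa^Q$. Here $\kappa^0$ is the restriction of $\kappa$ to the pattern, with all group labels different from $e$. The index $Q$ now runs over the nonempty sets of grouped slots. On the same range of labels,

$$\kappa^Q(\mathbf f)=\Big(\bigotimes_{i\in Q}S_{f_ie}w\Big)\kappa(\mathbf f^{Q\to e}),$$

where $\mathbf f^{Q\to e}$ has the labels in $Q$ replaced by $e$.

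For the free slots we use the second rule in (16). It gives

$$|\kappa'|_\lambda^2=\sum_I\langle\tilde\kappa,D_I\tilde\kappa\rangle , \tag{18}$$

where $I$ now runs over all sets of free slots. In each slot of $I$, the operator $D_I$ restricts the label to $e$ and applies the bounded form $2\operatorname{Re}(\xi_e^Tw\eta_e)$. We average the terms of (18) over $e$ and $z$.

*Terms containing only $\kappa^0$.* The term $I=\emptyset$ has mean $(1-\#\lambda/j)|\kappa|^2_\lambda$. If $I$ has one element, the mean is zero. The larger sets $I$ give the middle term of (17).

*Small terms.* Suppose that $Q$ has $a$ elements and contains exactly $b$ whole groups. Then $a\ge2b$ and $a-b\ge1$. In $|\kappa^Q|^2$, sum over the label of each whole group using one factor $|S_{fe}|^2$. Bound the other $a-b$ factors by $\varepsilon^2$. This gives

$$\sum_e\sup_z|\kappa^Q|^2\le C\varepsilon^2|\kappa|^2 .$$

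For $I\ne\emptyset$ we also have $\sum_e\sup_z|D_I\kappa^0|^2\le C|\kappa|^2$. By the Cauchy–Schwarz inequality, all remaining terms of (18) therefore fit into the last term of (17), except possibly the terms $2\langle\kappa^0,\kappa^Q\rangle$.

*The terms $2\langle\kappa^0,\kappa^Q\rangle$.* If $a=1$, the mean is zero. Suppose next that $a-b\ge2$. We must bound

$$\sum_{e,\mathbf f}|\kappa(\mathbf f)|\;|\kappa(\mathbf f^{Q\to e})|\prod_{i\in Q}|S_{f_ie}| .$$

Attach one factor $|S_{f_ie}|$ from each whole group to $|\kappa(\mathbf f^{Q\to e})|$. The squares of these products sum to at most $C|\kappa|^2$. Attach the other $a-b$ factors to $|\kappa(\mathbf f)|$. One of them controls the sum over $e$, and at least one is left over. The squares therefore sum to at most $C\varepsilon^2|\kappa|^2$. So this case also fits into the last term of (17).

The only case left is $a=2$, $b=1$, in which $Q$ is a group of two slots. Replace $w$ by $zJ$ and allow the label of $Q$ to equal $e$. By the Schur test this costs $O(\varepsilon|\kappa|^2/j)$. For fixed labels in the other slots, the sum over $e$ becomes

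$$2\sum_{e,f}\big\langle\kappa(f,f,\cdot),\ \mathbb E_z(zS_{fe}J)^{\otimes2}\,\kappa(e,e,\cdot)\big\rangle ,$$

where $e$ and $f$ avoid the labels of the other groups. The operator here is an average of compressions of the real orthogonal operators $zSJ\otimes zSJ$. Its norm is at most one. Each group of two slots thus contributes at most $2|\kappa|^2_\lambda/j$.

If there are $p$ such groups, the total coefficient of $|\kappa|_\lambda^2/j$ is $2p-\#\lambda\le p\le q/2$. This proves (17).

Finally put $\mathcal E=\sum_\lambda M^{\#\lambda}|\kappa|_\lambda^2$, with a large constant $M$ depending on $q$. This quantity is comparable to $|\kappa|^2$. The middle term of (17) contributes $O(\mathcal E/Mj)$, so that

$$\mathbb E[\mathcal E'\mid\mathcal F_j]\le\Big(1+\frac{q/2+0.1+C\varepsilon_j}j\Big)\mathcal E .$$

Since $\sum_{j\le m}\varepsilon_j/j$ is bounded, iteration proves the lemma. ∎

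### 3.3 Rotational invariance

Fix $t\ge2$ and a real orthogonal $2t\times2t$ matrix $O$. Let $\mathsf w(T)\in[0,1]$ be any weight which depends only on the tuple $T$, on its phases $z_T$ and on the graph. In this subsection, sums over $T$ include tuples with repetitions.

**Lemma 7.** *For every bounded Lipschitz function $\phi$, as $B\to\infty$,*

$$B^{-t}\sum_T\mathbb E\,\mathsf w(T)\big[\phi(OG^\emptyset_{TT}O^{-1})-\phi(G^\emptyset_{TT})\big]\to0. \tag{19}$$

*Proof.* Put $m=\lceil\log B\rceil$. Call an edge $a$ *regular* if it is closed at stage $m$ and its two rows of $\Xi^{R_m}$ have total squared norm at most $3$. Let $\chi(T)$ indicate that all edges of $T$ are regular. For $n\le m$, let $\Xi_T$ denote the $2t$ rows of $\Xi^{R_n}$ belonging to $T$, and define

$$\kappa_n=B^{-t}\sum_T\mathsf w(T)\chi(T)\big[(O\Xi_T)^{\otimes q}-\Xi_T^{\otimes q}\big].$$

For each choice of the $q$ row indices this is a tensor of the type treated in Lemma 6.

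*The tensor is small at stage $m$.* By (13), with $G=G^{R_m}$,

$$|\kappa_m|^2=\frac2{B^{2t}}\sum_{T,T'}(\mathsf w\chi)(T)\,(\mathsf w\chi)(T')\Big[(\operatorname{Re}\operatorname{tr}G_{TT'})^q-(\operatorname{Re}\operatorname{tr}OG_{TT'})^q\Big]. \tag{20}$$

The summands are bounded, by regularity. Pairs $(T,T')$ with a repeated edge therefore contribute $O(1/B)$.

For any other pair put $A=T\cup T'$. Condition on $R_m\cap A=\emptyset$ and on the phases of $A$. Then $S=S^{R_m\cup A}$ has the law of stage $m+2t$ of the process in which $A$ is protected. By Proposition 4, $|S_{AA}|=O(m^{-0.4})$ with probability $1-O(m^{-D})$. On that event, (13) and (14) show that all edges of $A$ are regular and that

$$\operatorname{tr}OG_{TT'}=\operatorname{tr}(\Lambda S_{AA})+O(m^{-0.8}).$$

Here $\Lambda$ is the symmetric matrix whose only nonzero blocks are $\Lambda_{T'T}=\Gamma_{T'}O\Gamma_T$ and its transpose.

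We have $|\Lambda|^2=4t$ for every $O$, including $O=1$. By Lemma 5, the leading parts of the two moments in (20) cancel. Hence $\mathbb E|\kappa_m|^2\le Cm^{-q/2-0.2}$. For fixed $n\ge n_0$ and $q$, Lemma 6 now gives

$$\mathbb E\big[1_{\Omega_n}|\kappa_n|^2\big]\le Cm^{-0.1}\to0. \tag{21}$$

*From moments to distributions.* At the fixed stage $n$, let $\nu$ put mass $1/B$ at $\Xi_a$ for each regular edge $a$. Let $\nu_{\mathsf w}$ put mass $B^{-t}(\mathsf w\chi)(T)$ at $\Xi_T$ for each $T$. These are random measures on spaces of fixed dimension, and $\nu_{\mathsf w}\le\nu^{\otimes t}$.

The mass of $\nu$ tends to one in probability, by the argument just given. Its second moment is tight on $\Omega_n$, because (16) makes $1_{\Omega_j}|\xi|^2$ a supermartingale. Let $w$ be the matrix in (3) for $Q=R_n$. A common rotation of the phases in $R_n$ rotates the spectrum of $ZJS^{(n)}$. Hence $\mathbb P(\|w\|>x)\le Cn/x$, and $w$ is tight too.

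We claim that on $\Omega_n$, in probability,

$$\int\big[\psi(O\Xi)-\psi(\Xi)\big]\,d\nu_{\mathsf w}(\Xi)\to0,\qquad \psi(\Xi)=\phi(1+2\,\Xi w\Xi^T). \tag{22}$$

We use (21) twice. The first use is for the given $\mathsf w$ and $O$. The second is for $\mathsf w=1$ and the orthogonal map that replaces the waves $\Xi_1,\Xi_2$ on the first two edges by $(\Xi_1\pm\Xi_2)/\sqrt2$. It suffices to prove (22) along deterministic sequences for which all these tensors tend to zero, the mass of $\nu$ tends to one, and both $w$ and the second moments of $\nu$ converge.

Let $s_q$ be the moments under $\nu$ of a real linear functional. The second use of (21) gives

$$2^{-q/2}\sum_{l=0}^q\binom ql s_ls_{q-l}-s_0s_q\to0 .$$

For $q\ge1$, the coefficient of $s_q$ tends to $2^{1-q/2}-1$, which vanishes only for $q=2$. By induction, the $s_q$ converge to the moments of a centred Gaussian law. This is Pólya's characterization of that law [22].

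Consequently every subsequence of $\nu_{\mathsf w}$ has a further subsequence that converges weakly, with all moments, to a measure with Gaussian tails. Such a measure is determined by its moments. By the first use of (21), it is invariant under $O$. This proves (22).

*Closing the last edges.* For $T$ disjoint from $R_n$, equation (15) gives

$$G^\emptyset_{TT}=G^{R_n}_{TT}+2\,\Xi_T\,w\,(\Xi_T)^T .$$

If the edges of $T$ are distinct, then $G^{R_n}_{TT}=1+O(n^{-0.4})$ with probability $1-O(1/n)$, by (14) and Proposition 4. Also $\mathbb P(\Omega_n^c)=O(1/n)$. So (22) shows that the upper limit of the absolute value in (19) is $O(n^{-0.4})$. Since $n$ is arbitrary, the lemma follows. ∎

### 3.4 The circular ensemble

We now prove Theorem 2. If it fails, there are a real continuous function $\varphi$ and a $c>0$ such that, along a subsequence, at least $cB^t$ tuples of distinct edges satisfy

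$$\mathbb E\varphi(S[T])\ge\mathbb E_{\rm COE}\,\varphi+c .$$

Choose $T$ uniformly among these tuples, and let $S$ be a subsequential limit in law of $S[T]$. We reach a contradiction by showing that $S$ is a COE matrix.

The phases $z_T$ are uniform and independent of $S[T]$, and this persists in the limit. By (14), $G^\emptyset_{TT}$ is the Cayley transform of $\Gamma S[T]\Gamma$. This transform is injective, and it is continuous at almost every point of the limit law.

Apply Lemma 7 with $\mathsf w$ equal to the indicator of the chosen tuples times an arbitrary continuous function of $z_T$ with values in $[0,1]$. It follows that $(z,O\Gamma S\Gamma O^{-1})$ and $(z,\Gamma S\Gamma)$ have the same law.

Write $\Gamma=\Theta J^{1/2}$, where $\Theta$ is a phase on each edge. By independence, the law of $S_0=J^{1/2}SJ^{1/2}$ is invariant under

$$S_0\mapsto VS_0V^T,\qquad V=\Theta^{-1}O\,\Theta .$$

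This holds for almost all choices of the $\vartheta_e$, and by continuity for all of them.

The unitary matrices $V$ that preserve the law form a closed group. Let $E_{\alpha\alpha'}$ be the matrix units. The Lie algebra of the group contains $\zeta E_{\alpha\alpha'}-\bar\zeta E_{\alpha'\alpha}$ for all $\zeta\in\mathbb C$, whenever $\alpha$ and $\alpha'$ belong to different edges. Since $t\ge2$, these elements generate $\mathfrak{su}(2t)$.

The group $SU(2t)$ acts transitively on the symmetric unitary matrices of a given determinant. Indeed, each of them has the form $VV^T$, and the sign of $\det V$ can be changed by an orthogonal factor. It remains only to show that $\det S$ is uniform on the circle, as it is for the COE.

For this we use analyticity, as in [23]. Replacing $\bar Z$ by $Z^{-1}$ in (2) continues $S[T]$ to an analytic function on the polydisc $|z_e|<1$. Its values are contractions, and its value at the origin is $\sigma_{TT}$. By the mean value property and (ii),

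$$\mathbb E(\det S[T])^l=(\det\sigma_{TT})^l\to0\qquad(l\ge1).$$

Hence $\det S$ is uniform. So $S_0$, and with it $S$, is a COE matrix. ∎

## 4 The spectral shift for permuted lengths

### 4.1 The limit law

The eigenphases of $ZJ\sigma$ increase with $k$, and their sum increases at the rate $2L$. Counting their passages through multiples of $2\pi$ gives

$$\mathcal N(k)=\frac{kL}\pi+\Phi(J\sigma)-\Phi(ZJ\sigma). \tag{23}$$

The first two terms are unchanged by the permutation. If $1$ is not an eigenvalue of $U$, then

$$\Phi(U)=\tfrac12\dim U+\frac1\pi\operatorname{Im}\operatorname{tr}\log(1-U).$$

Schur's determinant formula gives

$$\operatorname{tr}\log(1-ZJ\sigma)=\operatorname{tr}\log(1-ZJ\sigma_{T^cT^c})+\operatorname{tr}\log(1-ZJS[T]). \tag{24}$$

The branches agree because both sides are analytic in the polydisc and vanish at the origin. The first term on the right does not involve $z_T$. Therefore, almost everywhere,

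$$\Delta=\Phi(ZJS[T])-\Phi(Z^\omega JS[T]).$$

This function of $(z_T,S[T])$ is bounded by $2t$ and is almost everywhere continuous. Theorem 2 yields the convergence asserted in Theorem 1. The mean vanishes because $Z$ and $Z^\omega$ have the same law.

### 4.2 The logarithmic variance

Let $S$ be a COE matrix, and expand

$$F(z)=\operatorname{tr}\log(1-ZJS)=\sum_{\mathbf n\ne0}F_{\mathbf n}z^{\mathbf n},\qquad W_{\mathbf n}=\mathbb E|F_{\mathbf n}|^2,$$

where $\mathbf n$ runs over vectors of $t$ nonnegative integers. Since $\operatorname{Im}F$ is bounded, the series converges in $L^2$.

The substitution $S\mapsto\Theta S\Theta$ preserves the COE and multiplies different coefficients by different characters. Hence the $F_{\mathbf n}$ are orthogonal. The weights $W_{\mathbf n}$ are invariant under all permutations of the edges. Parseval's identity gives

$$\mathbb E\Delta_\omega^2=\frac1{2\pi^2}\sum_{\mathbf n}\mathbb E|F_{\mathbf n}-F_{\omega\mathbf n}|^2=\frac1{\pi^2}\sum_{\mathbf n\ne\omega\mathbf n}W_{\mathbf n}. \tag{25}$$

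The unrestricted sum of the $W_{\mathbf n}$ is $\mathbb E|\operatorname{tr}\log(1-U)|^2$ for a COE matrix $U$ of dimension $2t$. This equals $2\log t+O(1)$ [24].

It remains to bound the terms with $\mathbf n=\omega\mathbf n$. Their supports are invariant under $\omega$. A uniformly chosen set of $u$ edges is invariant with probability at most $(u-1)/(t-1)\le u/t$. To see this, choose a random element of the set. Its image is a different edge, which must also lie in the set. By the symmetry of the weights,

$$\sum_{\mathbf n=\omega\mathbf n}W_{\mathbf n}\le\frac1t\sum_{e=1}^t\ \sum_{\mathbf n:\,n_e>0}W_{\mathbf n}.$$

The factorization (24), applied to $S$ and the single edge $e$, shows that $F$ depends on $z_e$ only through $\operatorname{tr}\log(1-z_eU_e)$. Here $U_e$ is a unitary $2\times2$ matrix independent of $z_e$. So the inner sum is at most $\sum_{l\ge1}4/l^2$. The omitted terms change (25) by at most $2/3$, and Theorem 1 is proved. ∎

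### 4.3 Kirchhoff vertices

Good connectivity alone does not give the logarithmic law. Take any simple $d$-regular graph with $d\ge3$, incommensurate lengths and Kirchhoff conditions. The transmission amplitude is $2/d$ and the reflection amplitude is $2/d-1$. The first equality in (25) holds for the graph itself, with $F=\operatorname{tr}\log(1-ZJ\sigma)$.

If $e$ and $f$ are adjacent, exactly one periodic orbit contributes to the coefficient of $z_e^2z_f^2$. That coefficient is $-(2/d)^2(1-2/d)^2$. If they are not adjacent, it is zero.

Suppose that the edges of $T$ are disjoint and that no other edge touches two of them. For fixed $d$ and $t$ this is true of most $T$. A permutation without fixed points then destroys $2(d-1)t$ adjacencies, and so

$$\mathbb E\Delta^2\ge\frac{d-1}{\pi^2}\Big(\frac2d\Big)^4\Big(1-\frac2d\Big)^4\,t .$$

On these graphs the variance grows at least linearly in $t$.

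## 5 The level statistics

We prove Theorem 3 by recovering the levels near $k$ from a sampled block of the resolvent. Related uses of sampled blocks occur in [25, 26].

### 5.1 Levels as large eigenvalues

Put $K=iG^\emptyset$. By (13), this matrix is real and symmetric. For a diagonal matrix $u$ with one value $u_e\in(0,\pi)$ on each edge,

$$(1-e^{iu}\Gamma\sigma\Gamma)(G^\emptyset+1)=(1+e^{iu})\big(1-\tan(u/2)K\big).$$

Advance the phases linearly from $Z$ to $e^{iu}Z$. By monotonicity of the cotangent, the number of levels crossed is almost surely the number of positive eigenvalues of $K-\cot(u/2)$. The argument that gave (23) shows that its mean is $\sum_eu_e/\pi$.

Let $p_e=\ell_e/L$, and let $a_j$ be the eigenvalues of $p^{1/2}Kp^{1/2}$. Choose $\tan(u/2)=p/x$, and repeat the argument with $-u$. This gives

$$\mathbb E\,\#\{j:|a_j|>x\}\le\frac4{\pi x},\qquad \mathbb E\sum_{|a_j|\le\eta}a_j^2\le3\eta\qquad(x,\eta>0). \tag{26}$$

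Let $N(s)$ be the number of levels in $(k,k+\pi s/L]$, so that $\mathbb EN(s)=s$. Choose $u=\pi sp$, which is admissible for large $B$. Since $\tan x\ge x$,

$$N(s)\ge\#\{j:a_j>2/(\pi s)\}. \tag{27}$$

Now sample $T=(e_1,\dots,e_t)$ independently from $p$. Let $N_T(s)$ be the number of eigenvalues of $K_{TT}/t$ above $2/(\pi s)$. Below, limits are taken first as $B\to\infty$ and then as $t\to\infty$.

Since $p_e\le C_0/B$, Theorem 2 applies to this sample. By (14), $K_{TT}$ converges in law to $i(1+U)(1-U)^{-1}$, with $U$ a COE matrix. Thus $N_T(s)$ counts the eigenphases of $U$ in an arc of length $2\arctan(\pi s/2t)$. The COE and the Gaussian orthogonal ensemble have the same local limit [27]. So the variables $N_T(s)$ converge jointly to the counts of that limit process in the intervals $(0,s]$.

### 5.2 Comparison of the two counts

We claim that

$$\mathbb P\big(N_T(s')>N(s)\big)\to0\qquad\text{for }0<s'<s. \tag{28}$$

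It is enough to prove the theorem along a further subsequence of any given subsequence of graphs. We may therefore pass to subsequences in proving (28).

Fix a rational $\eta>0$. Write $K=\sum_ja_j\phi_j\phi_j^T$, where the $\phi_j$ are orthonormal for the weights $p$. Split $K=K'+K''$, with $K'$ containing the terms with $|a_j|>\eta$.

By (26), the number and the sizes of the eigenvalues in $K'$ are tight. So is the random law under $p$ of the corresponding vector $(\phi_j(e))_j$. Pass to a subsequence on which these data converge in distribution, for every rational $\eta$. By Fatou's lemma, the Gram matrix of the limiting law is at most the identity. The law of large numbers then shows that, with probability tending to one,

$$\Big(\frac1t\sum_{i=1}^t\phi_j(e_i)\cdot\phi_l(e_i)\Big)_{j,l}\le1+\eta. \tag{29}$$

It also shows that $\max_i|K'_{e_ie_i}|/t\to0$ in probability. By (29) and the min–max principle, $K'_{TT}/t$ has at most $\#\{j:a_j>x\}$ eigenvalues above $(1+\eta)x$, for every $x>0$.

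The diagonal blocks of $K_{TT}/t$ also tend to zero uniformly, in probability. Indeed, after the limit $B\to\infty$ the matrix $K_{TT}$ is orthogonally invariant. Its norm $|K_{TT}|$ is $O(t)$ in probability, because the COE has uniform eigenphase density. Given the eigenvalues, each entry has mean at most $|K_{TT}|/\sqrt{2t}$ in modulus and variance $O(|K_{TT}|^2/t^2)$. Chebyshev's inequality and a union bound over the $4t$ entries prove the assertion.

By subtraction, the diagonal blocks of $K''_{TT}/t$ are negligible. By (26), the remaining part of $K''_{TT}/t$ has mean squared Euclidean norm at most $3\eta$. Weyl's perturbation inequality and (27) now bound the upper limit in (28) by $C(s,s')\,\eta$ for small $\eta$. This proves (28).

The reverse comparison follows from the exact mean density. By (28), $\min(N(s),N_T(s'))$ has the same limit law as $N_T(s')$, and that law has mean $s'$. Fatou's lemma gives

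$$\limsup\mathbb P\big(N(s)>N_T(s')\big)\le s-\liminf\mathbb E\min\big(N(s),N_T(s')\big)\le s-s' .$$

Apply this to finitely many values of $s$, and let each $s'$ increase to $s$. The joint law of the $N(s)$ converges to that of the limit process. Our point processes are stationary, so this proves Theorem 3. ∎

## 6 Conclusions

For graphs satisfying (i)–(iv), the spectral shift caused by permuting a fixed number of typical edge lengths has a universal limit law. Its variance follows the logarithmic law found in [1] for the replacement of rows and columns. It does not follow the law found there for permuted diagonal entries. The reason is that a change of length shifts the phase of an edge by an amount of order one, however large the graph is. For the same graphs we obtained the circular ensemble for typical positions of the leads. With the additional bound on the lengths, we obtained Wigner–Dyson level statistics.

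The step which reaches the scale of single levels is the comparison of two exponents. The squared norm of a moment tensor of order $q$ is amplified by at most $m^{q/2+0.1}$ while the last $m$ edges are closed. The defect of rotational invariance starts at $m^{-q/2-0.2}$. A leading-order Gaussian approximation with a power-law error is therefore enough to determine the exact limit.

Several questions remain. We have treated only $\beta=1$, we have kept $t$ fixed as $B\to\infty$, and we have allowed a vanishing fraction of exceptional tuples. The exponent in (ii) has not been optimized, but the proof does require the degrees to grow. Section 4.3 shows that some restriction on the vertices is needed for the logarithmic law. We do not know whether that law holds on expanders of bounded degree whose vertices do not backscatter.
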